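\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bY}{\mathbf Y}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\fh}{\widehat f}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\fk}{f^{\rm KRR}_\lambda}
\newcommand{\fc}{f^{\rm cal}_\lambda}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
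\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{#1}}\ }

\title{\bf The Exact Price of the Noise Premium in Adversarial Training for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-space adversarial training in a reproducing kernel Hilbert space (RKHS) penalizes the first power of the norm, with a weight proportional to the noise level. Xie and Huo (2026) call this term the noise premium. They obtain a prediction rate slower than the minimax rate, and match it up to logarithmic factors for one constructed kernel and one order of the perturbation radius. We determine the worst-case risk up to constants, as a function of the radius and the signal strength, for every bounded kernel with polynomial eigenvalue decay, every source exponent $\alpha>0$, and all but very small radii. The noise may be skewed and heteroscedastic. Under a regularity condition on the noise density, we prove that no deterministic radius, however small, improves on the slow rate. For asymptotically polynomial eigenvalues and constant noise variance, we find the exact leading constant. The loss is caused only by signals whose norm tends to zero. For $\alpha\le1/2$, a deterministic radius gives the minimax rate at every fixed nonzero signal. A data-driven radius gives it uniformly, under finite variance, with no debiasing, sample splitting or logarithmic factor.
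\end{abstract}

\section{Introduction}

A predictor trained against worst-case perturbations usually gives up some accuracy on clean data \citep{madry}. This paper determines how much is given up in kernel regression, and at which regression functions.

Let $Y=f^*(X)+\varepsilon$, with $f^*$ in the RKHS $\Hk$ of a kernel $k$. If an adversary may move each feature $k(X_i,\cdot)$ by $\delta$ in the RKHS norm $\norm\cdot$, the worst-case squared loss equals
\begin{equation}\label{eq:obj}
F_\delta(f)=\frac1n\sum_{i=1}^n\bigl(|Y_i-f(X_i)|+\delta\norm f\bigr)^2
\end{equation}
\citep{ribeiro25}. Let $\fh_\delta$ minimize $F_\delta$. Suppose that the kernel integral operator $T$ has eigenvalues $\sigma_j\asymp j^{-\beta}$, and that $f^*=T^\alpha g$ with $\norm g\le R$. Put $\gamma=(2\alpha+1)/(\alpha+1)$.

\citet[Corollary 3.4]{xie} bound the squared prediction error by $\delta^\gamma+\delta^{-1/\beta}n^{-1}\log^3n$. They assume that $\alpha\le1$ and that the noise is independent of $X$, has Bernstein tails, and has an absolute risk growing at most quadratically from a minimum at zero. The two terms balance at the rate $n^{-\beta\gamma/(\beta\gamma+1)}$. Their Theorem 3.5 constructs one kernel and one noise law for which this exponent cannot be improved at radii of the balancing order. They then subtract the noise premium from the objective, using two auxiliary samples, and recover the minimax rate up to a logarithm. This leaves open what happens for other kernels and other radii, and whether the objective has to be changed at all.

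We first find the risk curve. Over signals in the source ball with $\norm{f^*}\ge r$, the worst-case risk has the exact order
\begin{equation}\label{eq:introcurve}
\min\Bigl\{\delta^\gamma,\Bigl(\frac{\delta}{r^\kappa}\Bigr)^{\nu}\Bigr\}+\frac{\delta^{-1/\beta}}n+(n^\beta\delta^2)^{-\frac1{\beta-1}},
\end{equation}
where $\nu=\min\{2\alpha+1,2\}$ and $\kappa=\min\{1,1/(2\alpha)\}$. This holds for every kernel with the stated decay, every $\alpha>0$, and $n^{-1+1/(2\beta)}\log n\le\delta\le1$ (Theorem~\ref{thm:curve}). A separate argument, which needs a regular noise density, excludes all smaller radii (Theorem~\ref{thm:small}).

We then compute the leading constant (Theorem~\ref{thm:const}). For example, if the noise is $N(0,\sigma_\varepsilon^2)$ and $j^\beta\sigma_j\to c_\star$, then
\[
\inf_{\delta>0}\ \sup_{\norm g\le R}\E\norm{\fh_\delta-f^*}_{L^2(\mu)}^2
\sim R^2\left(\frac{\pi(\beta-1)}{\beta^2\sin(\pi/\beta)}\cdot\frac{\sigma_\varepsilon^2(c_\star\sigma_1^\alpha)^{1/\beta}}{nR^2}\right)^{\frac{\beta\gamma}{\beta\gamma+1}}.
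\]

Finally, \eqref{eq:introcurve} shows that the slow rate is a failure of uniformity: a single radius cannot serve both weak and strong signals. Choosing the radius from the data removes the loss. For $\alpha\le1/2$, an exact minimizer of the unmodified objective \eqref{eq:obj} then attains the minimax rate (Theorem~\ref{thm:cal}).

\subsection{Related work}

The closest work is \citet{xie}. We borrow three of its devices: the comparison of the objective at $\fh_\delta$ and $f^*$, a spectral interpolation inequality for the bias, and single-eigenfunction signals as hard instances. \citet{ribeiro25} derive \eqref{eq:obj}, prove fixed-design upper bounds, and compute $\fh_\delta$ by reweighted kernel ridge regression (KRR).

The link between adversarial training and ridge regression is known in linear models. \citet{xing} show that the population solution under Gaussian design is a ridge solution with an implicit penalty; see also \citet{dohmatob}. \citet{ribeiro23} relate the empirical solution to ridge regression and, at small radii, to minimum-norm interpolation. \citet{javanmard} give precise asymptotics when the dimension is proportional to $n$. Here we control the implicit penalty from both sides for a fixed infinite-dimensional kernel. Nonparametric rates under test-time input attacks \citep{peng,hou} concern a different loss.

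We use the integral-operator method of \citet{caponnetto}. For $0<\alpha\le1/2$ and Gaussian noise, the minimax squared error has order $n^{-\beta\nu/(\beta\nu+1)}$ \citep{caponnetto,fischer}; we call this the minimax rate. KRR retains it under heavy tails \citep{mollenhauer}. Lower bounds for nearly interpolating KRR use linearity in the responses and monotonicity of the variance in the penalty \citep{li,yang}. Since $\fh_\delta$ is nonlinear, we use a two-point inequality instead (Lemma~\ref{lem:two}).

\subsection{Notation}

Unmarked norms and inner products are those of $\Hk$, and the subscript $\mu$ refers to $L^2(\mu)$. For $a,a'\in\R^n$, let $\inner a{a'}_n=n^{-1}\sum_ia_ia_i'$, $\norm a_n^2=\inner aa_n$, and $|a|_n=n^{-1}\sum_i|a_i|$. The vectors of responses and noise variables are $\bY$ and $\beps$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\alpha$, $R$ and the constants in the assumptions. Unless indicated, they do not depend on $n,\delta,r,\eta$ or $f^*$. We write $a_n\sim a_n'$ if $a_n/a_n'\to1$.

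Section~\ref{sec:problem} sets up the problem, Sections~\ref{sec:rate} and~\ref{sec:cal} state the results, and the Appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Kernel setup and assumptions}

Let $X$ have law $\mu$. Let $k$ be a measurable kernel with separable RKHS and $\sup_xk(x,x)\le1$, and write $k_x=k(x,\cdot)$. We regard $Tf=\E[f(X)k_X]$ as an operator on $\Hk$, so that $\norm f_\mu=\norm{T^{1/2}f}$. Its positive eigenvalues are $1\ge\sigma_1\ge\sigma_2\ge\cdots$, with eigenvectors $\psi_j$ orthonormal in $\Hk$. The functions $\varphi_j=\psi_j/\sqrt{\sigma_j}$ are orthonormal in $L^2(\mu)$, and $\inner f{\varphi_j}_\mu=\sigma_j\inner f{\varphi_j}$.

The data are $n$ independent copies of $(X,Y)$, where $Y=f^*(X)+\varepsilon$ and the law of $(X,\varepsilon)$ is fixed. The first two assumptions are in force throughout.

\begin{assumption}[Noise]\label{a:noise}
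Almost surely, $\E[\varepsilon\mid X]=0$, $\E[\varepsilon^2\mid X]\le\sigma^2$, and $\E[|\varepsilon|\mid X]\ge m_0>0$. We write $m=\E|\varepsilon|\in[m_0,\sigma]$.
\end{assumption}

\begin{assumption}[Eigenvalue decay]\label{a:eig}
For some $\beta>1$ and $c_\beta,C_\beta>0$, we have $c_\beta j^{-\beta}\le\sigma_j\le C_\beta j^{-\beta}$ for all $j\ge1$.
\end{assumption}

The next two are used only where stated.

\begin{assumption}[Noise tails]\label{a:tail}
Almost surely, $\E[|\varepsilon|^p\mid X]\le p!\,\sigma^p/2$ for all integers $p\ge2$.
\end{assumption}

\begin{assumption}[Regular noise density]\label{a:shift}
Given $X=x$, the noise has a positive density $p_x$. For some $I,t_0>0$, all $x$ and all $|t|\le t_0$,
\[
\int\frac{p_x(y+t)^2}{p_x(y)}\,dy\le\exp(It^2).
\]
\end{assumption}

The noise conditions of \citet{xie} imply Assumptions~\ref{a:noise} and~\ref{a:tail}. Assumption~\ref{a:shift} holds for Gaussian noise. It also holds whenever $\log p_x$ is uniformly Lipschitz, as for Laplace, logistic and Student noise. We assume nothing about the eigenfunctions.

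Fix $\alpha>0$ and $R>0$. For $r\ge0$, define
\[
\cF_r=\{f=T^\alpha g:\ \norm g\le R,\ \norm f\ge r\}.
\]
Thus $\cF_0$ is the usual source ball. The exponents
\[
\gamma=\frac{2\alpha+1}{\alpha+1},\qquad\nu=\min\{2\alpha+1,2\},\qquad\kappa=\min\Bigl\{1,\frac1{2\alpha}\Bigr\}
\]
satisfy $1<\gamma<\nu\le2$.

\subsection{Adversarial training as ridge regression}

The objective \eqref{eq:obj} is convex, continuous and coercive. Let $\fh_\delta$ be any measurable choice of minimizer, and set
\[
\cR_n(\delta,r)=\sup_{f^*\in\cF_r}\E\norm{\fh_\delta-f^*}_\mu^2.
\]
Let $Sf=(f(X_i))_{i\le n}$, $S^*a=n^{-1}\sum_ia_ik_{X_i}$, and $T_n=S^*S$. To a minimizer $\fh$ we attach
\[
e=\bY-S\fh,\qquad\tau=\delta\norm\fh,\qquad b=\delta(|e|_n+\tau),\qquad\lh=b/\norm\fh,
\]
with $\lh=\infty$ if $\fh=0$.

\begin{proposition}[Ridge representation]\label{prop:kkt}
For every minimizer $\fh$, there are $s\in[-1,1]^n$ with $s_ie_i=|e_i|$, and $v\in\Hk$ with $\norm v\le1$ and $\fh=\norm\fh v$, such that
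\begin{equation}\label{eq:kkt}
S^*(e+\tau s)=bv.
\end{equation}
Conversely, every function satisfying these conditions is a minimizer. Moreover, $\tau\le b/\delta\le\norm\bY_n$.
\end{proposition}

When $\fh\ne0$, \eqref{eq:kkt} reads $\fh=(T_n+\lh)^{-1}S^*(\bY+\tau s)$. Adversarial training is therefore KRR with the random penalty $\lh$, applied to responses that have each moved by at most $\tau$.

\section{Prediction Error Rate}\label{sec:rate}

Define the bias and variance scales
\[
\cB(\delta,r)=\min\Bigl\{\delta^\gamma,\Bigl(\frac\delta{r^\kappa}\Bigr)^\nu\Bigr\},\qquad
\cV_n(\delta)=\frac{\delta^{-1/\beta}}n+(n^\beta\delta^2)^{-\frac1{\beta-1}},
\]
with $\cB(\delta,0)=\delta^\gamma$. Let $\underline\delta_n=n^{-1+1/(2\beta)}\log n$. We begin with an upper bound that needs only a finite noise variance.

\begin{theorem}[Prediction error]\label{thm:upper}
Let $0<\eta<1$ and $L=3/\eta$. Under Assumption~\ref{a:tail}, one may instead take $L=\log(3/\eta)$. There are constants $\delta_0,C>0$ such that, if $0<\delta\le\delta_0$ and
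\begin{equation}\label{eq:size}
n\min\bigl\{\delta,(n\delta^2/L)^{\frac\beta{\beta-1}}\bigr\}\ge C(L+\log n),
\end{equation}
then, for $0\le r\le1$ and $f^*\in\cF_r$, with probability at least $1-\eta$,
\[
\norm{\fh_\delta-f^*}_\mu^2\lesssim\cB(\delta,r)+\frac{L\delta^{-1/\beta}}n+L^{\frac\beta{\beta-1}}(n^\beta\delta^2)^{-\frac1{\beta-1}}.
\]
\end{theorem}

Under the conditions of \citet[Corollary 3.4]{xie}, \eqref{eq:size} holds and the last term is dominated by the second. Their factor $\log^3(2n/\eta)$ is then replaced by $\log(3/\eta)$. The next theorem shows that all three terms are necessary, for every kernel and noise law considered.

\begin{theorem}[Sharp risk curve]\label{thm:curve}
Suppose Assumption~\ref{a:tail} holds. There are constants $r_0,n_0>0$ such that, for all $n\ge n_0$, $0\le r\le r_0$ and $\delta\ge\underline\delta_n$,
\[
\cR_n(\delta,r)\asymp\min\{1,\ \cB(\delta,r)+\cV_n(\delta)\}.
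\]
The lower bound does not require Assumption~\ref{a:tail}.
\end{theorem}

\begin{remark}[Where the three terms come from]
Informally, $\lh\approx m\delta/\norm\fh$. A weak signal of norm $r$ receives the large penalty $\delta/r$, which determines the bias. A strong signal receives a penalty of order $\delta$, which determines the variance. Below $\delta=n^{-\beta/(\beta+1)}$, fitted noise dominates $\norm\fh$ and the penalty falls to $(n\delta^2)^{\beta/(\beta-1)}$. This produces the third term.
\end{remark}

For smaller radii the estimator may interpolate, and $T_n$ need not approximate $T$ at the scale $\lh$. A lower bound still holds.

\begin{theorem}[Arbitrarily small radii]\label{thm:small}
Suppose Assumption~\ref{a:shift} holds, and let $f^*=R\sigma_1^\alpha\psi_1$. For all large $n$,
\[
\inf_{0<\delta\le\underline\delta_n}\E\norm{\fh_\delta-f^*}_\mu^2\gtrsim n^{-\frac\beta{\beta+1}}.
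\]
\end{theorem}

Let $\mathcal D_n=(0,\infty)$ if Assumption~\ref{a:shift} holds, and $\mathcal D_n=[\underline\delta_n,\infty)$ otherwise.

\begin{corollary}[Best deterministic radius]\label{cor:best}
Under Assumption~\ref{a:tail}, for all large $n$ and uniformly in $0\le r\le r_0$,
\[
\inf_{\delta\in\mathcal D_n}\cR_n(\delta,r)\asymp\min\Bigl\{n^{-\frac{\beta\gamma}{\beta\gamma+1}},\ (nr^{\kappa/\beta})^{-\frac{\beta\nu}{\beta\nu+1}}\Bigr\}.
\]
For each fixed nonzero $f^*\in\cF_0$, the radius $\delta=n^{-\beta/(\beta\nu+1)}$ gives risk $O(n^{-\beta\nu/(\beta\nu+1)})$, with a constant depending on $\norm{f^*}$.
\end{corollary}

For $\alpha\le1/2$, a deterministic radius in $\mathcal D_n$ therefore attains the minimax rate on $\cF_{r_n}$ if and only if $r_n$ stays bounded away from zero. On the whole source ball we can identify the constant.

\begin{theorem}[Exact asymptotic risk]\label{thm:const}
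Suppose Assumption~\ref{a:tail} holds, $\E[\varepsilon^2\mid X]=\sigma_\varepsilon^2$ is constant, and $j^\beta\sigma_j\to c_\star$. Set
\[
V=\sigma_\varepsilon^2(c_\star\sigma_1^\alpha)^{1/\beta}\frac{\pi(\beta-1)}{\beta^2\sin(\pi/\beta)}.
\]
If $\delta_n\asymp n^{-\beta/(\beta\gamma+1)}$ and $x_n=m\delta_n/R$, then
\begin{equation}\label{eq:max}
\cR_n(\delta_n,0)\sim\max\bigl\{R^2x_n^\gamma,\ Vx_n^{-1/\beta}/n\bigr\}.
\end{equation}
Consequently,
\[
\inf_{\delta\in\mathcal D_n}\cR_n(\delta,0)\sim R^2\Bigl(\frac V{nR^2}\Bigr)^{\frac{\beta\gamma}{\beta\gamma+1}},
\]
and the radius $\delta_n=(R/m)\{V/(nR^2)\}^{\beta/(\beta\gamma+1)}$ is asymptotically optimal.
\end{theorem}

The risk in \eqref{eq:max} is a maximum, not a sum, because the largest bias and the largest variance occur at different signals. The size $m$ of the noise premium enters the optimal radius but cancels from the optimal risk.

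\section{Radius-Calibrated Adversarial Training}\label{sec:cal}

Section~\ref{sec:rate} suggests prescribing the penalty $\lh$ and letting the data determine the radius. For $\lambda>0$ and $\tau\ge0$, let $f_{\lambda,\tau}$ minimize the strongly convex function
\[
\frac1n\sum_{i=1}^n(|Y_i-f(X_i)|+\tau)^2+\lambda\norm f^2.
\]
By the representer theorem this is a finite-dimensional problem, and $\fk=f_{\lambda,0}$ is the KRR estimator. If $S^*\bY\ne0$, let $\tau_\lambda$ be the smallest positive root of the scalar equation
\begin{equation}\label{eq:cal}
\tau\bigl(|\bY-Sf_{\lambda,\tau}|_n+\tau\bigr)=\lambda\norm{f_{\lambda,\tau}}^2,
\end{equation}
and set $\fc=f_{\lambda,\tau_\lambda}$ and $\widehat\delta_\lambda=\tau_\lambda/\norm\fc$. Any other positive root would serve equally well. If $S^*\bY=0$, set $\fc=0$, $\tau_\lambda=0$ and $\widehat\delta_\lambda=1$.

\begin{proposition}[The adversarial path tracks the ridge path]\label{prop:cal}
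For every sample and every $\lambda>0$, these quantities are well defined, and $\fc$ minimizes \eqref{eq:obj} at $\delta=\widehat\delta_\lambda$. Moreover, $\norm\fc\le2\norm\fk$ and
\[
\norm{(T_n+\lambda)^{1/2}(\fc-\fk)}\le\tau_\lambda\le2\sqrt\lambda\norm\fk,\qquad
\tau_\lambda\,|\bY-S\fk|_n\le4\lambda\norm\fk^2.
\]
\end{proposition}

\begin{theorem}[Minimax rate without debiasing]\label{thm:cal}
The following hold for all large $n$.

(i) With $\lambda=n^{-\beta/(\beta\nu+1)}$,
\[
\sup_{f^*\in\cF_0}\E\norm{\fc-f^*}_\mu^2\lesssim n^{-\frac{\beta\nu}{\beta\nu+1}}.
\]

(ii) Fix $0<\eta<1$ and let $n\ge n_0(\eta)$. For every $f^*\in\cF_0$, with probability at least $1-\eta$,
\[
\norm{\fc-\fk}_\mu\le C_\eta\lambda\qquad\text{for all }\lambda\in\bigl[n^{-\frac\beta{\beta+1}},n^{-\frac\beta{2\beta+1}}\bigr].
\]
\end{theorem}

Compared with the two-stage rate of \citet[Corollary 4.3]{xie}, part (i) has no logarithm, uses one sample, and needs only Assumption~\ref{a:noise} on the noise. In part (ii), $\lambda^2\le n^{-\beta\nu/(\beta\nu+1)}$ for every $\alpha$. Hence any data-driven KRR penalty in that interval that attains the minimax rate in probability does so for $\fc$ as well.

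\section{Discussion}

The noise premium makes the effective ridge penalty inversely proportional to the norm of the fit. With a deterministic radius, this costs a polynomial factor in the worst case, which Theorem~\ref{thm:const} quantifies exactly. The factor disappears at each fixed nonzero signal, and it disappears uniformly once the radius is calibrated.

These conclusions treat $\delta$ as a tuning parameter for clean prediction. If a threat model prescribes $\delta$, then Theorem~\ref{thm:curve} gives its cost and calibration is not available. The debiased method of \citet{xie} runs at a larger nominal radius than the one in Corollary~\ref{cor:best}, and we do not compare the robustness of the two methods.

Three questions remain. Below $\underline\delta_n$ we prove only a lower bound, and we do not know whether it holds without Assumption~\ref{a:shift}. For $\alpha>1/2$ the guarantee of Theorem~\ref{thm:cal} saturates, as that of KRR does. We also do not treat regression functions outside $\Hk$.

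\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\section{Proofs of Main Results}

Throughout, $\fh=\fh_\delta$, $h=\fh-f^*$, $\rho_*=\norm{f^*}$ and $\rho_1=R\sigma_1^\alpha$, so that $\rho_*\le\rho_1\le R$. For $\delta,r\le1$, let $\bar r=\max\{r,\delta^{\alpha/(\alpha+1)}\}$. The two expressions defining $\cB$ agree at $r=\delta^{\alpha/(\alpha+1)}$, and $\delta\le\bar r\le\bar r^\kappa$. Hence
\begin{equation}\label{eq:B}
\cB(\delta,r)=(\delta/\bar r^\kappa)^\nu,\qquad\delta^2\le\delta^2\bar r^{-2\kappa}\le\cB(\delta,r)\le\delta\bar r.
\end{equation}
H\"older's inequality in the eigenbasis gives
\begin{equation}\label{eq:holder}
\norm{T^pg}\le\norm{T^qg}^{p/q}\norm g^{1-p/q},\qquad0<p\le q.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:kkt}: Ridge representation}

\begin{proof}
Put $A_i=|e_i|+\tau$. By the convex chain and sum rules, the subgradients of $F_\delta/2$ at $\fh$ are the vectors $n^{-1}\sum_iA_i(-s_ik_{X_i}+\delta v_i)$. Here $s_i$ is a subgradient of $|\cdot|$ at $e_i$, and $v_i$ is a subgradient of $\norm\cdot$ at $\fh$. The latter subdifferential is convex, so the $v_i$ can be replaced by their weighted mean $v$. Since $A_is_i=e_i+\tau s_i$, Fermat's rule is \eqref{eq:kkt}. Finally, $b/\delta=|A|_n\le F_\delta(\fh)^{1/2}\le F_\delta(0)^{1/2}=\norm\bY_n$.
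\end{proof}

\subsection{Concentration tools}

We use two known inequalities. First, for $0<\lambda\le\sigma_1$, with probability at least $1-\eta$,
\begin{equation}\label{eq:rudi}
\Omega_\lambda:=\norm{(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}}_{\rm op}\le C(\sqrt x+x),\qquad x=\frac{\log(8/(\eta\lambda))}{n\lambda}
\end{equation}
\citep[Proposition 8]{rudi}. Second, let $\xi_i$ be i.i.d.\ centered elements of a separable Hilbert space with $\E\norm{\xi_i}^p\le\frac12p!\,a^2M^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:pinelis}
\Bigl\lVert\frac1n\sum_i\xi_i\Bigr\rVert\le a\sqrt{\frac{2\log(2/\eta)}n}+\frac{2M\log(2/\eta)}n
\end{equation}
\citep{pinelis}.

Define
\[
Z_\lambda=\norm{(T+\lambda)^{-1/2}S^*\beps}+R\norm{(T+\lambda)^{-1/2}(T_n-T)}_{\rm op},
\]
and, for $0<\omega\le1/2$, the event
\[
\cE(\lambda,z,\omega)=\{\Omega_\lambda\le\omega,\ Z_\lambda\le z,\ m/2\le|\beps|_n\le2m\}.
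\]
Both $\Omega_\lambda$ and $Z_\lambda$ are nonincreasing in $\lambda$. If $\Omega_\lambda\le1/2$, then
\begin{equation}\label{eq:equiv}
\tfrac12(T+\lambda)\preceq T_n+\lambda\preceq\tfrac32(T+\lambda).
\end{equation}

\begin{lemma}[Concentration event]\label{lem:event}
Let $0<\lambda\le\sigma_1$. Then $\E Z_\lambda^2\lesssim\lambda^{-1/\beta}/n$. Let $L$ be as in Theorem~\ref{thm:upper}. There are constants $C,C_0\ge1$ such that, if $n\lambda\ge C\omega^{-2}(L+\log n)$ and $z=C_0(L\lambda^{-1/\beta}/n)^{1/2}$, then $\PP(\cE(\lambda,z,\omega))\ge1-\eta$.
\end{lemma}

\begin{proof}
The vector $\chi=(T+\lambda)^{-1/2}k_X$ satisfies $\norm\chi\le\lambda^{-1/2}$ and $\E\norm\chi^2=\sum_j\sigma_j/(\sigma_j+\lambda)\lesssim\lambda^{-1/\beta}$. The two terms of $Z_\lambda$ are bounded by the norms of centered averages of $\varepsilon\chi$ and of the Hilbert--Schmidt operator $R\chi\otimes k_X$. This gives the second moment bound, and Markov's inequality handles $L=3/\eta$. Under Assumption~\ref{a:tail}, \eqref{eq:pinelis} gives, for every $\eta$ and with probability at least $1-\eta/3$,
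\begin{equation}\label{eq:Ztail}
Z_\lambda\lesssim\sqrt{\frac{L\lambda^{-1/\beta}}n}+\frac L{n\sqrt\lambda},\qquad L=\log(3/\eta).
\end{equation}
The first term dominates when $n\lambda\ge L$. The bound on $\Omega_\lambda$ follows from \eqref{eq:rudi} and $\lambda\ge1/n$. The bounds on $|\beps|_n$ follow from $n\ge CL$ and either Chebyshev's inequality or \eqref{eq:pinelis}.
\end{proof}

We also need a lower bound on noise averages. Let $a\in\R^n$ depend only on the design $\mathbf X=(X_i)_{i\le n}$. Symmetrization, Khintchine's inequality, and Jensen's inequality for the Euclidean norm give
\begin{equation}\label{eq:khin}
\E\bigl[|\inner a\beps_n|\bigm|\mathbf X\bigr]\ge\frac1{2\sqrt2\,n}\E\Bigl[\Bigl(\sum_ia_i^2\varepsilon_i^2\Bigr)^{1/2}\Bigm|\mathbf X\Bigr]\ge\frac{m_0\norm a_n}{2\sqrt{2n}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}: Prediction error}

\textbf{Proof strategy.} We compare $\fh$ with the population ridge solution at the random penalty $\lh$. Write
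\[
d=\lh(T+\lh)^{-1}f^*,\qquad u=\fh-(f^*-d),\qquad\Delta=bv-Td,
\]
so that $h=u-d$. If $\lh=\infty$, we set $d=f^*$, and then $u=0$. If $\lh<\infty$, then $Td=\lh(f^*-d)$, so $\Delta=\lh u$. The first lemma bounds $u$ and $\Delta$, and the second bounds $d$. Both are deterministic, so the dependence of $\lh$ and $s$ on the noise plays no role.

\begin{lemma}[Comparison with population ridge regression]\label{lem:compare}
There is a constant $0<c_1\le1$ with the following property. Suppose that $\cE(\lambda,z,1/2)$ holds and
\begin{equation}\label{eq:cond}
\delta\le c_1,\qquad z\le c_1,\qquad z\sqrt\lambda\le c_1\delta,\qquad\lambda\rho_*\le R\delta.
\end{equation}
Put $\zeta=z+\delta$. Then:

(a) $\tau\lesssim z^2+\delta\rho_*$, \ $\bigl|b/\delta-|\beps|_n\bigr|\lesssim z+\sqrt\delta$, \ $m\delta/4\le b\le3m\delta$, \ and $\lh\gtrsim\lambda$;

(b) $\norm{(T+\lh)^{1/2}u}\lesssim\zeta$ if $\lh<\infty$;

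(c) $\norm{(T+\lambda)^{-1/2}\Delta}\lesssim\zeta$.
\end{lemma}

\begin{proof}
Let $t=\norm{Sh}_n$. Expand $F_\delta(\fh)\le F_\delta(f^*)$ and use $|e|_n\ge|\beps|_n-t$. As in \citet{xie}, this gives
\[
(t-\tau)^2+2\tau|\beps|_n\le2\inner\beps{Sh}_n+2\delta\rho_*|\beps|_n+\delta^2\rho_*^2.
\]
By \eqref{eq:equiv}, \eqref{eq:cond} and $\delta\norm h\le\tau+\delta\rho_*$,
\[
2\inner\beps{Sh}_n\le3z(t+\sqrt\lambda\norm h)\le\tfrac12(t-\tau)^2+\tfrac92z^2+6c_1\tau+3c_1\delta\rho_*.
\]
If $12c_1\le m$, we obtain $(t-\tau)^2+m\tau\lesssim z^2+\delta\rho_*$. Hence $\bigl|b/\delta-|\beps|_n\bigr|\le t+\tau\lesssim z+\sqrt\delta$, and this is at most $m/4$ when $c_1$ is small. Also,
\[
\frac1\lh=\frac\tau{\delta b}\lesssim\frac{z^2}{\delta^2}+\frac{\rho_*}\delta\lesssim\frac1\lambda.
\]
This proves (a).

Set $\xi=S^*\beps+(T_n-T)d+\tau S^*s$. Since $\norm d\le R$ and $\norm{(T_n+\lambda)^{-1/2}S^*s}\le\norm s_n\le1$,
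\[
\norm{(T_n+\lambda)^{-1/2}\xi}\le\sqrt2\,z+\tau\lesssim\zeta.
\]
If $\lh=\infty$, then \eqref{eq:kkt} says that $\Delta=\xi$, and (c) follows from \eqref{eq:equiv}. Otherwise \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:u}
(T_n+\lh)u=\xi.
\end{equation}
Because $\lh\gtrsim\lambda$, both $T+\lh$ and $T_n+\lambda$ are dominated by $C(T_n+\lh)$, which gives (b). Finally, $\Delta=\lh(T_n+\lh)^{-1}\xi$, and $\lh(T_n+\lh)^{-1}$ is a contraction commuting with $T_n$. This and \eqref{eq:equiv} give (c).
\end{proof}

Pair $Td=bv-\Delta$ with $d$ and use (c). Note also that $d=T^\alpha g'$ with $\norm{g'}\le R$, so \eqref{eq:holder} applies. We obtain
\begin{equation}\label{eq:d}
\norm d_\mu^2\le(b+C\zeta\sqrt\lambda)\norm d+C\zeta\norm d_\mu,\qquad
\norm d\le R^{\frac1{2\alpha+1}}\norm d_\mu^{\frac{2\alpha}{2\alpha+1}}.
\end{equation}

\begin{lemma}[Bias at the random penalty]\label{lem:bias}
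In Lemma~\ref{lem:compare}, suppose also that $\lambda\le\delta$ and $f^*\in\cF_r$. Then $\norm d_\mu^2\lesssim\cB(\delta,r)+\zeta^2$.
\end{lemma}

\begin{proof}
Here $\zeta\sqrt\lambda\lesssim\delta$. So \eqref{eq:d} gives first $\norm d_\mu^2\lesssim\delta\norm d+\zeta^2$, and then $\norm d_\mu^2\lesssim\delta^\gamma+\zeta^2$. Since $\norm d\le\rho_*$, the first bound settles the case $\delta\rho_*\le\zeta^2$. Since $r\le\rho_*$, the second settles the case $\rho_*\le K\delta^{\alpha/(\alpha+1)}$, for any fixed $K\ge2R$. Assume that neither case holds.

Let $\theta=(\rho_*/(2R))^{1/\alpha}\ge\delta$, and let $P$ project onto the span of the $\psi_j$ with $\sigma_j>\theta$. Then $\norm{Pf^*}\ge\rho_*-R\theta^\alpha=\rho_*/2$. Put $t=\min\{\theta,\lh\}\gtrsim\lambda$ and $M=t(T+t)^{-1}(1+T/\lh)$. The operator $M$ is a contraction, and
\[
\norm{MTd}=t\norm{T(T+t)^{-1}f^*}\ge t\rho_*/4.
\]
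By Lemma~\ref{lem:compare}(b) and (c),
\[
\norm{M\Delta}\le t\norm{(T+t)^{-1}\Delta}+t\norm u\lesssim\zeta\sqrt t.
\]
Therefore $t\rho_*/4\le b+C\zeta\sqrt t\lesssim\delta+\sqrt{\delta t\rho_*}$. It follows that $t\rho_*\le C_1\delta$, with $C_1$ independent of $K$. For a large constant $K$ we have $\theta\rho_*>C_1\delta$, and hence $\lh=t\le C_1\delta/\rho_*$.

If $\alpha\le1/2$, spectral calculus gives $\norm d_\mu\le R\lh^{\alpha+1/2}$. If $\alpha>1/2$, then \eqref{eq:holder} gives $\norm d_\mu\le\lh\norm{T^{\alpha-1/2}g}\le\lh\rho_*^{1-\kappa}R^\kappa$. In both cases $\norm d_\mu^2\lesssim(\delta/\rho_*^\kappa)^\nu\le(\delta/r^\kappa)^\nu$. Together with $\norm d_\mu^2\lesssim\delta^\gamma+\zeta^2$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\delta_0=\min\{c_1,\sigma_1\}$ and
\begin{equation}\label{eq:choice}
\lambda=\min\Bigl\{\delta,\Bigl(\frac{c_1^2n\delta^2}{C_0^2L}\Bigr)^{\frac\beta{\beta-1}}\Bigr\},\qquad z=C_0\sqrt{\frac{L\lambda^{-1/\beta}}n}.
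\end{equation}
Then $z\sqrt\lambda\le c_1\delta$. By \eqref{eq:size}, Lemma~\ref{lem:event} applies with $\omega=1/2$, and $z^2\le C_0^2L/(n\lambda)\le c_1^2$. Thus \eqref{eq:cond} holds. Lemmas~\ref{lem:compare} and~\ref{lem:bias} and \eqref{eq:B} give $\norm h_\mu^2\lesssim\cB(\delta,r)+z^2$. Substituting \eqref{eq:choice} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}: Sharp risk curve}

\begin{proof}
In Steps 1--4, let $\underline\delta_n\le\delta\le\delta_0$ and $r\le\min\{1,\rho_1/2\}$. Abbreviate $\cB=\cB(\delta,r)$ and $\cV=\cV_n(\delta)$. Uniformly in this range, $1/n\le\cV\to0$. If $L\le13\log n$, the level $\lambda$ in \eqref{eq:choice} satisfies $n\lambda/\log n\to\infty$, also uniformly.

\step{Step 1: upper bound.}
Theorem~\ref{thm:upper} applies with $L=\log(3/\eta)$ for every $\eta\ge n^{-12}$. It gives
\[
\PP\bigl\{\norm h_\mu^2>C(\cB+\cV)\log^{\beta/(\beta-1)}(3/\eta)\bigr\}\le\eta.
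\]
Also $\norm h_\mu\le R+\norm\bY_n/\delta$, so $\E\norm h_\mu^8\lesssim n^8$. Integrate the tail bound, and apply Cauchy--Schwarz on the remaining event of probability at most $n^{-12}$. This yields
\begin{equation}\label{eq:fourth}
\E\norm h_\mu^4\lesssim(\cB+\cV)^2+n^{-2}\lesssim(\cB+\cV)^2.
\end{equation}

\step{Step 2: variance lower bound.}
Take $f^*=\rho_1\psi_1\in\cF_r$. For a constant $c_3\le1$ chosen below, let
\[
J=1+\bigl\lfloor\max\{\delta^{-1/\beta},c_3(n\delta^2)^{-1/(\beta-1)}\}\bigr\rfloor,\qquad
N^2=\sum_{j=2}^J\inner{S\varphi_j}\beps_n^2.
\]
Then $J\ge2$ and $J/n\asymp\cV$. Let $\cG$ be the event that the Gram matrix $(\inner{S\varphi_j}{S\varphi_l}_n)_{2\le j,l\le J}$ has its spectrum in $[1/2,2]$. On $\cG$, \eqref{eq:khin} and Jensen's inequality give $\E[N\mid\mathbf X]\ge cm_0\sqrt{J/n}$, while $\E[N^2\mid\mathbf X]\le2\sigma^2J/n$. By the Paley--Zygmund inequality,
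\[
\PP\bigl(N\ge c_2\sqrt{J/n}\bigm|\mathbf X\bigr)\ge p\qquad\text{on }\cG,
\]
where $c_2,p>0$ depend only on $m_0$ and $\sigma$.

Fix $\eta=p/4$ and $L=3/\eta$, and take $\lambda,z$ from \eqref{eq:choice}. Then $z^2\asymp\cV$ and $\lambda\lesssim\sigma_J$. By Lemma~\ref{lem:event}, there is a sequence $\omega_n\to0$, independent of $\delta$, such that $\cE=\cE(\lambda,z,\omega_n)$ has probability at least $1-p/4$. On $\cE$ the Gram matrix is within $\omega_n(1+\lambda/\sigma_J)$ of the identity, so $\cE\subset\cG$ for large $n$. Thus $\cE\cap\{N\ge c_2\sqrt{J/n}\}$ has probability at least $p/2-p/4=p/4$. We claim that on this event
\begin{equation}\label{eq:varlow}
\norm h_\mu\ge c\sqrt\cV-C\delta.
\end{equation}

If $\norm\fh<\rho_1/2$, then $\norm h_\mu\ge\sqrt{\sigma_1}\rho_1/2$, and \eqref{eq:varlow} is clear. Otherwise $\lh\lesssim\delta$. Pairing \eqref{eq:kkt} with $\varphi_j$, $j\ge2$, gives
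\[
\inner{S\varphi_j}\beps_n=\inner{S\varphi_j}{Sh-\tau s}_n+b\inner v{\varphi_j},\qquad
b\inner v{\varphi_j}=\frac{b\inner v{\psi_j}}{\sqrt{\sigma_j}}=\frac{\lh\inner h{\varphi_j}_\mu}{\sigma_j}.
\]
Taking Euclidean norms over $2\le j\le J$, we get
\begin{equation}\label{eq:N}
N\le\sqrt2\,(\norm{Sh}_n+\tau)+\min\bigl\{b/\sqrt{\sigma_J},\ \lh\norm h_\mu/\sigma_J\bigr\}.
\end{equation}
If the maximum defining $J$ is $\delta^{-1/\beta}$, then $\sigma_J\gtrsim\delta$, and the minimum in \eqref{eq:N} is at most $C\norm h_\mu$. If not, then
\[
b^2/\sigma_J\le C\delta^2J^\beta\le C(2c_3)^{\beta-1}J/n\le c_2^2J/(4n)
\]
once $c_3$ is small enough. In both cases $\sqrt\cV\lesssim\norm{Sh}_n+\tau+\norm h_\mu$.

For this signal, $\norm d\le\lh\rho_1/\sigma_1\lesssim\delta$. So Lemma~\ref{lem:compare} gives $\norm{(T+\lambda)^{1/2}h}\lesssim z+\delta$. Hence
\[
\norm{Sh}_n+\tau\le\norm h_\mu+C\sqrt{\omega_n}(z+\delta)+C(z^2+\delta)=\norm h_\mu+o(\sqrt\cV)+O(\delta),
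\]
which proves \eqref{eq:varlow}.

\step{Step 3: bias lower bound.}
Keep $\lambda,z,\cE$ from Step 2, and suppose that $\zeta=z+\delta\le\sqrt\cB$. Let $x=\delta/\bar r$ if $\alpha\le1/2$, and $x=\bar r^{1/\alpha}$ otherwise. In both cases
\[
\delta/\bar r\le x\le\bar r^{1/\alpha}\le1,\qquad x^{\alpha-1/2}\delta/\bar r=\sqrt\cB.
\]
Choose $j\ge2$ with $\sigma_j\asymp x$, and take $f^*=r\psi_1+\frac R2\sigma_j^\alpha\psi_j$. Then $f^*\in\cF_r$ and $\rho_*\lesssim\bar r$. On $\cE$, if $\lh<\infty$, Lemma~\ref{lem:compare} and \eqref{eq:B} give
\[
m\delta/4\le\lh\norm\fh\le\lh\rho_*+\lh\norm u\lesssim\lh\bar r+(\lh\bar r\delta)^{1/2}.
\]
Thus $\lh\gtrsim\delta/\bar r$ in every case. The $j$th coordinate of $d$ then gives $\norm d_\mu\gtrsim x^{\alpha-1/2}\delta/\bar r$. Therefore, on $\cE$,
\begin{equation}\label{eq:biaslow}
\norm h_\mu\ge c\sqrt\cB-C(z+\delta).
\end{equation}

\step{Step 4: combine the bounds.}
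Choose $c_4\le1/2$ so that \eqref{eq:biaslow} gives $\norm h_\mu\gtrsim\sqrt\cB$ whenever $z,\delta\le c_4\sqrt\cB$. By \eqref{eq:B}, $\delta\le\bar r^\kappa\sqrt\cB$. So $\delta/\sqrt\cB$ is as small as we wish if $\delta\le\delta_1$ and $r\le r_0$, for small constants $\delta_1\le\delta_0$ and $r_0$.

If $z\le c_4\sqrt\cB$, Step 3 gives $\cR_n(\delta,r)\gtrsim\cB\gtrsim\cB+\cV$. Otherwise $\cV\gtrsim\cB$. The term $C\delta$ in \eqref{eq:varlow} is then absorbed, and Step 2 gives $\cR_n(\delta,r)\gtrsim\cV\gtrsim\cB+\cV$.

\step{Step 5: large radii.}
For $\delta>\delta_1$ the claimed order is a constant. The upper bound follows from $\norm\fh\le\norm\bY_n/\delta_1$. For the lower bound, decrease $r_0$ so that $r_0\le m\delta_1/16$, and take $f^*=r_0\psi_1$. With probability tending to one, $\norm{S^*\beps}\le r_0$ and $|\beps|_n\ge m/2$. Then $\norm{S^*\bY}\le2r_0<\delta|\bY|_n$. The derivative of $F_\delta/2$ at zero in a direction $f\ne0$ is $\delta|\bY|_n\norm f-\inner{S^*\bY}f>0$. Hence $\fh=0$ and $\norm h_\mu^2=\sigma_1r_0^2$.
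\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}: Arbitrarily small radii}

\textbf{Proof strategy.} We move the responses along $S\varphi_j$ by an amount of order $n^{-1/2}$. The following lemma shows that the $j$th coefficient of the fit cannot be small both before and after the move. By Assumption~\ref{a:shift}, the likelihood ratio of the move has a bounded second moment. Each of the leading coefficients therefore contributes order $1/n$ to the risk.

\begin{lemma}[Two-point inequality]\label{lem:two}
Fix a design with $\norm{(T_n-T)\varphi_j}\le\sqrt{\sigma_j}/2$, and put $\phi=S\varphi_j$. Let $f,f'$ be nonzero minimizers of \eqref{eq:obj} for the responses $\bY$ and $\bY'=\bY-t\phi$, with penalties $\lh,\lh'\le\sigma_j$. Let $y=\inner\phi\bY_n$, $y'=\inner\phi{\bY'}_n$, and $\Theta=\max\{|\inner f{\varphi_j}_\mu|,|\inner{f'}{\varphi_j}_\mu|\}$. If $yy'<0$, then
\[
\min\{|y|,|y'|\}\le\Theta+11\sqrt{|t|\Theta}.
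\]
\end{lemma}

\begin{proof}
The design condition implies $1/2\le\norm\phi_n^2\le3/2$ and $\norm{S^*\phi}\le\frac32\sqrt{\sigma_j}$. Use the notation of Proposition~\ref{prop:kkt}, with primes for $f'$. Put $\rho=\norm f$, $A_i=|e_i|+\tau$, and $w=e+\tau s=As$, where products of vectors are entrywise. By symmetry we may assume $\rho\ge\rho'$.

Let $D=\inner{w-w'}{\bY-\bY'}_n$. Since $S^*w=\lh f$, we have $\inner\phi w_n=\lh\inner f{\varphi_j}_\mu/\sigma_j$, and likewise for $w'$. Hence
\begin{equation}\label{eq:Dup}
|\inner\phi w_n|\le\Theta,\qquad D\le|t|\Theta(\lh+\lh')/\sigma_j\le2|t|\Theta.
\end{equation}
On the other hand, $D=\inner{w-w'}{e-e'}_n+\inner{bv-b'v'}{\rho v-\rho'v'}$, and
\begin{align*}
(w_i-w_i')(e_i-e_i')&=(A_i-A_i')(|e_i|-|e_i'|)+(A_i|e_i'|+A_i'|e_i|)(1-s_is_i'),\\
\inner{bv-b'v'}{\rho v-\rho'v'}&=(b-b')(\rho-\rho')+\tfrac12(\lh+\lh')\rho\rho'\norm{v-v'}^2.
\end{align*}
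Since $(b-b')(\rho-\rho')=n^{-1}\sum_i(A_i-A_i')(\tau-\tau')$, it follows that
\begin{equation}\label{eq:Dlow}
D\ge\norm{A-A'}_n^2+\frac1n\sum_iA_i|e_i'|(1-s_is_i')+\tfrac12(\lh+\lh')\rho'^2\norm{v-v'}^2.
\end{equation}
If $|e_i'|\le2A_i$, then $e_i'^2(s_i-s_i')^2\le4A_i|e_i'|(1-s_is_i')$. Otherwise $A_i'-A_i\ge|e_i'|/2$, so $e_i'^2(s_i-s_i')^2\le16(A_i-A_i')^2$. Thus \eqref{eq:Dup} and \eqref{eq:Dlow} give
\begin{equation}\label{eq:pieces}
\norm{(A-A')s}_n+\bigl\lVert|e'|(s-s')\bigr\rVert_n\le5\sqrt{2|t|\Theta},\qquad\rho'\norm{v-v'}\le\sqrt{2|t|\Theta/\sigma_j}.
\end{equation}

Let $q=1-\rho'/\rho\in[0,1)$. We have $\bY=(A-\tau)s+\rho Sv$, the same identity with primes, and $\bY-w=\rho(Sv-\delta s)$. Subtraction gives
\[
\bY-\bY'-q(\bY-w)=(A-A')s+|e'|(s-s')+\rho'S(v-v').
\]
Pair this with $\phi$ and use \eqref{eq:Dup} and \eqref{eq:pieces}:
\[
|(1-q)y-y'|\le\Theta+\bigl(5\sqrt3+\tfrac32\sqrt2\bigr)\sqrt{|t|\Theta}.
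\]
The left side is at least $|y'|$, because $y$ and $y'$ have opposite signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $J=\lceil n^{1/(\beta+1)}\rceil$. Then $n\sigma_J\to\infty$, and $\underline\delta_n/\sigma_J\to0$ because $\beta>1$. All estimates below are uniform in $2\le j\le J$ and $\delta\le\underline\delta_n$.

Let $\cG_j$ be the design event of Lemma~\ref{lem:two}. Since $\E\norm{(T_n-T)\varphi_j}^2\le1/n$, we have $\PP(\cG_j^c)\le4/(n\sigma_J)\to0$.

The variable $y=\inner\phi\bY_n$ has mean zero and variance at most $(R^2+\sigma^2)/n$. Conditional centering and \eqref{eq:khin} give $\E|y|\ge\frac12\E|\inner\phi\beps_n|\gtrsim n^{-1/2}$. Apply the Paley--Zygmund inequality to $\max\{y,0\}$, whose mean is $\E|y|/2$, and then Chebyshev's inequality. We get constants $0<a<K$ and $p>0$ with
\[
\PP\bigl(\cG_j\cap\{a\le\sqrt n\,y\le K\}\bigr)\ge p.
\]

On $\cG_j$, set $t=(K+a)/(\sqrt n\norm\phi_n^2)\le4K/\sqrt n$ and $\bY'=\bY-t\phi$. On the event above, $\sqrt n\,y'\le-a$. Call a response vector \emph{good} if its selected minimizer $f$ is nonzero, has penalty at most $\sigma_j$, and satisfies $|\inner f{\varphi_j}_\mu|\le c_5/\sqrt n$. Choose $c_5>0$ with $c_5+22\sqrt{Kc_5}<a$. By Lemma~\ref{lem:two}, $\bY$ and $\bY'$ cannot both be good on that event.

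Let $Q=\PP(\bY\text{ is not good})$. We have $|t\phi_i|\le4K/\sqrt{n\sigma_J}\le t_0$. So, given a design in $\cG_j$, the likelihood ratio of $\bY'$ with respect to $\bY$ has second moment at most $\exp(Int^2\norm\phi_n^2)\le\exp(8IK^2)$. Cauchy--Schwarz gives
\[
p\le Q+\exp(4IK^2)\sqrt Q.
\]
Hence $Q\ge Q_0$ for a constant $Q_0>0$.

If $\PP(\norm\fh<\rho_1/2)\ge Q_0/4$, the risk is at least $Q_0\sigma_1\rho_1^2/16$, and we are done. Suppose not. On $\{\norm\fh\ge\rho_1/2\}$ we have $\lh\le2\underline\delta_n\norm\bY_n/\rho_1$, and this bound exceeds $\sigma_J$ with probability $o(1)$. Hence $\PP(|\inner\fh{\varphi_j}_\mu|>c_5/\sqrt n)\ge Q_0/2$. Since $\inner{f^*}{\varphi_j}_\mu=0$, summing over $2\le j\le J$ gives $\E\norm h_\mu^2\gtrsim J/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:best}: Best deterministic radius}

\begin{proof}
The minima over $\delta>0$ of $\delta^\gamma+\delta^{-1/\beta}/n$ and of $(\delta/r^\kappa)^\nu+\delta^{-1/\beta}/n$ have the two stated orders. Theorem~\ref{thm:curve} thus gives the lower bound for $\delta\ge\underline\delta_n$. Theorem~\ref{thm:small} gives it for smaller radii, since $\gamma>1$.

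A radius attaining the smaller minimum satisfies $\delta^{-1/\beta}/n\lesssim n^{-\beta\gamma/(\beta\gamma+1)}$. For large $n$ it therefore exceeds $n^{-\beta/(\beta+1)}\ge\underline\delta_n$. In that range the first term of $\cV_n(\delta)$ dominates the second, and the upper bound follows. For the last claim, apply Theorem~\ref{thm:curve} with $r=\min\{r_0,\norm{f^*}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}: Exact asymptotic risk}

\begin{proof}
Write $\delta=\delta_n$ and $a_n=\delta^{\gamma/2}$. Then $a_n^2\asymp\delta^{-1/\beta}/n\asymp\cV_n(\delta)$. Both $\delta/a_n$ and $a_n/\sqrt\delta$ tend to zero polynomially. By \eqref{eq:fourth}, the variables $\norm h_\mu^2/a_n^2$ are uniformly integrable over $n$ and $f^*\in\cF_0$.

Consider any sequence $f^*=f_n^*\in\cF_0$. After passing to a subsequence, $\rho_*\to\rho_\infty\in[0,\rho_1]$. In each case below we apply Lemmas~\ref{lem:event} and~\ref{lem:compare} with an arbitrary fixed $\eta$, which yields statements in probability.

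\step{Step 1: signals with $\rho_\infty>0$.}
Take $\lambda=\delta$. Then $z=O(a_n)$, and \eqref{eq:cond} holds for large $n$. Projecting onto the eigenvalues above a fixed $\theta$ gives $\norm\fh\ge\rho_*-R\theta^\alpha-\norm h_\mu/\sqrt\theta$. So $\norm\fh\ge\rho_\infty/2$ with probability tending to one, and $\lh$ has exact order $\delta$. Consequently,
\[
\norm d\le R\lh^{\min\{\alpha,1\}}=o_P(1),\qquad\norm d_\mu\le R\lh^{\nu/2}=o_P(a_n),\qquad\norm u=O_P(a_n/\sqrt\delta)=o_P(1).
\]
Thus $\norm h=o_P(1)$. Also $b/\delta\to m$ in probability, by Lemma~\ref{lem:compare}(a). Hence $\lh/\lambda_n\to1$ in probability, where $\lambda_n=m\delta/\rho_\infty$.

Rewrite \eqref{eq:u} as
\[
(T+\lambda_n)u-S^*\beps=\tau S^*s-(T_n-T)h-(\lh-\lambda_n)u.
\]
After multiplication by $(T+\delta)^{-1/2}$, the three terms on the right have norms at most $\sqrt2\tau$, $z\norm h/R$ and $|\lh-\lambda_n|\norm u/\sqrt\delta$. Each is $o_P(a_n)$. Hence $\norm{h-U}_\mu=o_P(a_n)$, where $U=(T+\lambda_n)^{-1}S^*\beps$.

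Integrating \eqref{eq:Ztail} gives $\E\norm U_\mu^4=O(a_n^4)$. Uniform integrability then yields $\E\norm h_\mu^2=\E\norm U_\mu^2+o(a_n^2)$. By comparison with an integral,
\[
\E\norm U_\mu^2=\frac{\sigma_\varepsilon^2}n\sum_j\frac{\sigma_j^2}{(\sigma_j+\lambda_n)^2}
\sim\frac{\sigma_\varepsilon^2}n\Bigl(\frac{c_\star}{\lambda_n}\Bigr)^{1/\beta}\int_0^\infty\frac{dt}{(1+t^\beta)^2}
=\Bigl(\frac{\rho_\infty}{\rho_1}\Bigr)^{1/\beta}\frac{Vx_n^{-1/\beta}}n.
\]
The factor $(\rho_\infty/\rho_1)^{1/\beta}$ is at most one, with equality for $f^*=\rho_1\psi_1$.

\step{Step 2: signals with $\rho_\infty=0$.}
Choose $K_n\to\infty$ with $K_n\le\log n$ and $K_n\rho_*\to0$, and take $\lambda=K_n\delta$. Then $z=O(a_nK_n^{-1/(2\beta)})$. So \eqref{eq:cond} holds for large $n$, $\zeta=o(a_n)$, and $\zeta\sqrt\lambda=o(\delta)$. In particular $\norm{h+d}_\mu=\norm u_\mu=o_P(a_n)$. By \eqref{eq:d},
\[
\norm d_\mu^2\le(1+o_P(1))\,m\delta R^{\frac1{2\alpha+1}}\norm d_\mu^{\frac{2\alpha}{2\alpha+1}}+o_P(a_n)\norm d_\mu.
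\]
Since $2-2\alpha/(2\alpha+1)=2/\gamma$, this gives $\norm d_\mu^2\le(1+o_P(1))R^2x_n^\gamma$. By uniform integrability, $\E\norm h_\mu^2\le(1+o(1))R^2x_n^\gamma$.

\step{Step 3: the bound of Step 2 is attained.}
Fix $0<q<1$. Let $j$ be the smallest index with $\sigma_j^{\alpha+1}\le qx_n$. Since $\sigma_{j+1}/\sigma_j\to1$, we have $\sigma_j^{\alpha+1}\sim qx_n$. Take $f^*=R\sigma_j^\alpha\psi_j$, to which Step 2 applies. Then $\norm{Td}\le\norm{Tf^*}\le qm\delta$. If $\lh<\infty$, then
\[
b\le\norm{Td}+\lh\norm u\le qm\delta+C\zeta\lh^{1/2}.
\]
Now $b/\delta\to m$ in probability, $\zeta=o(a_n)$, and $\delta^2/a_n^2\asymp\sigma_j$. Therefore $\sigma_j/\lh\to0$ in probability, and
\[
\norm d_\mu^2=(1+o_P(1))R^2\sigma_j^{2\alpha+1}=(1+o_P(1))\,q^\gamma R^2x_n^\gamma.
\]
Thus $\E\norm h_\mu^2\ge(q^\gamma-o(1))R^2x_n^\gamma$, and $q$ may be arbitrarily close to one.

\step{Step 4: conclude.}
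Steps 1 and 2, applied to nearly worst-case signals, give the upper bound in \eqref{eq:max}. Steps 1 and 3 give the lower bound. By Theorems~\ref{thm:curve} and~\ref{thm:small}, every sequence of radii that nearly minimizes $\cR_n(\cdot,0)$ over $\mathcal D_n$ has order $n^{-\beta/(\beta\gamma+1)}$, so \eqref{eq:max} applies to it. The maximum in \eqref{eq:max} is smallest when its two entries are equal, that is, at $x_n=\{V/(nR^2)\}^{\beta/(\beta\gamma+1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}: The adversarial path tracks the ridge path}

\begin{proof}
If $S^*\bY=0$, then $\fk=0$, and zero satisfies \eqref{eq:kkt} with $v=0$. Assume that $S^*\bY\ne0$.

By strong convexity, $f_{\lambda,\tau}$ is continuous in $\tau$. At $\tau=0$, the left side of \eqref{eq:cal} is zero and the right side is positive. At $\tau=3\norm\bY_n$, comparison with the zero function gives $\lambda\norm{f_{\lambda,\tau}}^2\le7\norm\bY_n^2<\tau^2$. So a smallest positive root exists, and \eqref{eq:cal} forces $f=\fc\ne0$.

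Write $\tau=\tau_\lambda$ and $e=\bY-Sf$. The first-order condition for $f_{\lambda,\tau}$ is $S^*(e+\tau s)=\lambda f$, with $s$ as in Proposition~\ref{prop:kkt}. By \eqref{eq:cal}, $\widehat\delta_\lambda(|e|_n+\tau)=\lambda\norm f$. Hence \eqref{eq:kkt} holds at $\delta=\widehat\delta_\lambda$, and $f$ minimizes \eqref{eq:obj}.

The difference $w=f-\fk$ satisfies $(T_n+\lambda)w=\tau S^*s$. Therefore
\[
\norm{Sw}_n^2+\lambda\norm w^2\le\tau\norm{Sw}_n.
\]
This gives $\norm{(T_n+\lambda)^{1/2}w}\le\tau$ and $\lambda\norm w^2\le\tau^2/4$. By \eqref{eq:cal}, $\tau^2\le\lambda\norm f^2$. So $\norm w\le\norm f/2$, whence $\norm f\le2\norm\fk$ and $\tau\le2\sqrt\lambda\norm\fk$. Finally, $|\bY-S\fk|_n\le|e|_n+\tau$, and \eqref{eq:cal} gives the last inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}: Minimax rate without debiasing}

\begin{proof}
Let $d_\lambda=\lambda(T+\lambda)^{-1}f^*$. Then $\norm{d_\lambda}_\mu\le R\lambda^{\nu/2}$, $\norm{(T+\lambda)^{1/2}d_\lambda}\le R\sqrt\lambda$, and
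\[
(T_n+\lambda)(\fk-f^*+d_\lambda)=S^*\beps+(T_n-T)d_\lambda.
\]
On $\cG=\{\Omega_\lambda\le1/2\}$, this gives $\norm{(T+\lambda)^{1/2}(\fk-f^*+d_\lambda)}\le2Z_\lambda$. Hence $\sqrt\lambda\norm\fk$ and $\norm{S(\fk-f^*)}_n$ are both at most $Q_\lambda=C(Z_\lambda+\sqrt\lambda)$. By Proposition~\ref{prop:cal} and \eqref{eq:equiv}, on $\cG$,
\begin{equation}\label{eq:calbound}
\norm{\fk-f^*}_\mu\le2Z_\lambda+R\lambda^{\nu/2},\qquad\norm{\fc-\fk}_\mu\le\sqrt2\,\tau_\lambda,\qquad\tau_\lambda\le2Q_\lambda.
\end{equation}
If also $|\beps|_n\ge m/2$ and $Q_\lambda\le m/4$, then $|\bY-S\fk|_n\ge m/4$, and so
\begin{equation}\label{eq:tausmall}
\tau_\lambda\le16Q_\lambda^2/m.
\end{equation}

\step{Part (i).}
Work first on $\cG\cap\{|\beps|_n\ge m/2\}$. Use \eqref{eq:calbound} if $Z_\lambda\ge\sqrt\lambda$, and \eqref{eq:tausmall} otherwise. In both cases $\tau_\lambda\lesssim Z_\lambda+\lambda$. On the rest of $\cG$, which has probability $O(1/n)$ by Chebyshev's inequality, $\tau_\lambda^2\lesssim Z_\lambda^2+\lambda$.

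The event $\cG^c$ depends only on the design and has probability at most $n^{-2}$, by \eqref{eq:rudi}. On it we use $\norm\fc\le2\norm\bY_n/\sqrt\lambda$ and $\E[\norm\bY_n^2\mid\mathbf X]\le R^2+\sigma^2$. With Lemma~\ref{lem:event},
\[
\E\norm{\fc-f^*}_\mu^2\lesssim\frac{\lambda^{-1/\beta}}n+\lambda^\nu+\frac\lambda n+\frac1{n^2\lambda}\lesssim n^{-\frac{\beta\nu}{\beta\nu+1}}.
\]

\step{Part (ii).}
Apply Lemma~\ref{lem:event} at $\lambda_0=n^{-\beta/(\beta+1)}$, where $z=C_0\sqrt{L\lambda_0}$. On the resulting event, monotonicity gives $\Omega_\lambda\le1/2$ and $Q_\lambda\le C_\eta\sqrt\lambda\le m/4$ for every $\lambda$ in the stated interval. Now \eqref{eq:calbound} and \eqref{eq:tausmall} prove the claim.
\end{proof}

\end{document}
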